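# On the Number of Loops Needed to Characterize Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebser, Lee and Lierler showed that the loop formulas of elementary loops single out the stable models of a disjunctive program among its models, and Ji et al. narrowed these loops to the proper ones. A program with $n$ atoms can have $\Omega(2^n)$ loops of either kind. We show that exponentially fewer suffice, provided that loop formulas take the original form of Lin and Zhao, with a disjunction in the antecedent. Every nondisjunctive or head-cycle-free program is characterized by $O(\gamma^n n^{-\theta})$ of its elementary loops, where $\gamma\approx1.7087$ and $\theta\approx0.18$. In the worst case this is optimal up to a constant factor. The same bound holds for all disjunctive programs if non-elementary loops are admitted. If only elementary loops are admitted, the optimal base of the exponent is about $1.7344$ for head-elementary-loop-free programs and $2$ for arbitrary disjunctive programs.

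## 1 Introduction

Lin and Zhao (2004) reduced the stable model semantics of a nondisjunctive program to classical logic by adding one formula for each loop to the program's completion. Lee and Lifschitz (2003) extended this to disjunctive programs, and Lee (2005) explained it in terms of unfounded sets.

A series of papers then asked which loops can be left out. Gebser and Schaub (2005) introduced elementary loops. Gebser, Lee and Lierler (2011) proved that these suffice for all disjunctive programs, and used them to widen the head-cycle-free (HCF) programs of Ben-Eliyahu and Dechter (1994) to the head-elementary-loop-free (HEF) programs. The strongest refinement we know of is due to Ji et al. (2014) and Ji, Wan and Xiao (2015), who keep only the *proper* loops, a subclass of the elementary ones.

None of these refinements improves the worst case, which remains $\Theta(2^n)$ formulas for $n$ atoms. Lifschitz and Razborov (2006) showed, under a complexity assumption, that no translation without new atoms has polynomial size. Their result does not say how many loop formulas are needed. Extremal questions of this kind have been studied for the number of stable models (Cholewiński and Truszczyński 1999; Lonc and Truszczyński 2006).

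In this article we strengthen the theorem on elementary loops and determine the worst-case number of loop formulas needed:

| Programs with $n$ atoms | Arbitrary loops | Elementary loops only |
|---|---|---|
| nondisjunctive or HCF | $\Theta(\gamma^n n^{-\theta})$ | $\Theta(\gamma^n n^{-\theta})$ |
| HEF | $\Theta(\gamma^n n^{-\theta})$ | $\eta^n$, up to a polynomial factor |
| disjunctive | $\Theta(\gamma^n n^{-\theta})$ | $2^n$, up to a factor $O(\sqrt n)$ |

Here $\gamma\approx1.7087$, $\theta\approx0.18$ and $\eta\approx1.7344$. The lower bounds are attained by programs of exponential size, and programs of linear size come arbitrarily close to each base.

The table refers to loop formulas with a disjunctive antecedent, as in the work of Lin and Zhao. This choice matters. With the conjunctive formulas of Gebser, Lee and Lierler, or the special formulas of Ji et al., even the best selection can require $\Omega(2^n/\sqrt n)$ formulas.

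Our combinatorial tools are standard. We use random sets with prescribed traces (Kleitman and Spencer 1973), sampling with alterations (Alon and Spencer 2016), and the size trade-offs and vertex branching of exact algorithms (Fomin and Kratsch 2010).

Section 2 presents the results for nondisjunctive programs and compares them with proper loops. Section 3 treats disjunctive programs, and Section 4 treats HEF programs. Section 5 concludes.

## 2 Nondisjunctive Programs

This section states the main bound and its optimality, gives an algorithm, and makes the comparison with proper loops. Propositions 1 and 2 and Theorems 2 and 3 are proved in Section 3, in the more general setting.

### 2.1 Background

A *nondisjunctive program* $\Pi$ is a finite set of rules $a\leftarrow B,F$, where $a$ is an atom, $B$ is a set of atoms, and $F$ is a list of expressions $\mathit{not}\ b$. Its *size* is the number of atom occurrences in it. Throughout, sets of atoms consist of atoms occurring in the program.

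Models are defined by reading rules as implications. The reduct $\Pi^X$ consists of the rules $a\leftarrow B$ for which $X\models F$. A set $X$ is a *stable model* if it is a minimal model of $\Pi^X$.

The dependency graph has an edge from $a$ to each atom of $B$, for each rule. A *loop* is a nonempty set that induces a strongly connected subgraph. A subset $Z$ of $Y$ is *outbound* in $Y$ if some rule has $a\in Z$, $B\cap Z=\emptyset$ and $B\cap Y\neq\emptyset$. A nonempty set $Y$ is an *elementary loop* if each of its nonempty proper subsets is outbound in it. Singletons are elementary loops, and elementary loops are loops.

Let $R^-(Y)$ be the set of rules with $a\in Y$ and $B\cap Y=\emptyset$, and let $\mathit{ES}(Y)$ be the disjunction of their bodies. The set $Y$ is *unfounded* w.r.t. $X$ if $X\not\models\mathit{ES}(Y)$. The conjunctive and disjunctive loop formulas of $Y$ are
$$\mathit{LF}(Y):\ \bigwedge_{a\in Y}a\to\mathit{ES}(Y),\qquad\qquad \mathit{DLF}(Y):\ \bigvee_{a\in Y}a\to\mathit{ES}(Y).$$

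**Theorem 1** (Gebser, Lee and Lierler 2011, Theorems 1 and 2). *For a model $X$ of $\Pi$, the following are equivalent:*

- *(a) $X$ is stable;*
- *(b) no nonempty subset of $X$ is unfounded w.r.t. $X$;*
- *(c) $X\models\mathit{LF}(Y)$ for every elementary loop $Y$.*

*Moreover, every minimal nonempty unfounded set is an elementary loop.*

The equivalence of (a) and (b) goes back to Saccà and Zaniolo (1990) and Leone et al. (1997).

### 2.2 Complete Families of Elementary Loops

We say that $Y$ *refutes* a model $X$ if $X\not\models\mathit{DLF}(Y)$. A family of sets is *complete* for $\Pi$ if every non-stable model of $\Pi$ is refuted by one of its members.

**Proposition 1.** *For any nondisjunctive program and any model $X$ of it, $Y$ refutes $X$ iff $X\cap Y$ is nonempty and unfounded w.r.t. $X$.*

In particular, no stable model is ever refuted. The proposition also shows that atoms false in $X$ can be added to $Y$ freely, so one large loop can do the work of many small ones. For instance, consider
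$$p\leftarrow r,\mathit{not}\ q\qquad r\leftarrow p,\mathit{not}\ q\qquad q\leftarrow r,\mathit{not}\ p\qquad r\leftarrow q,\mathit{not}\ p.$$
The non-stable models $\{p,r\}$, $\{q,r\}$ and $\{p,q\}$ require three different conjunctive loop formulas. Yet the elementary loop $\{p,q,r\}$, whose disjunctive loop formula is $p\lor q\lor r\to\bot$, forms a complete family by itself.

Adding false atoms may produce a set that is not a loop. The next proposition repairs this.

**Proposition 2.** *For any nondisjunctive program, any set $Y$ can be partitioned in polynomial time into elementary loops so that every model refuted by $Y$ is refuted by one of the parts.*

Logarithms are binary, and $h(z)=-z\log z-(1-z)\log(1-z)$. Let $\alpha\approx0.7729$ be the solution of $h(\alpha)=\alpha$ in $(1/2,1)$, and put
$$\gamma=2^\alpha,\qquad \theta=\frac1{2\log\bigl(2\alpha/(1-\alpha)\bigr)},\qquad M(n)=\gamma^n n^{-\theta}.$$

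**Theorem 2.** *Any nondisjunctive program $\Pi$ with $n$ atoms has a complete family $\mathcal L$ of $O(M(n))$ elementary loops. That is, the following condition is equivalent to conditions (a)–(c) of Theorem 1:*

- *(d) $X\models\mathit{DLF}(Y)$ for every $Y\in\mathcal L$.*

The implied constant is absolute. The bound cannot be lowered, even if sets other than loops are allowed.

**Theorem 3.** *For all large $n$, there is a nondisjunctive program with $n$ atoms for which every complete family of sets has $\Omega(M(n))$ members. For each fixed $\beta\in(1,\gamma)$ and all large $n$, some nondisjunctive program with $n$ atoms and size $O(n)$ requires at least $\beta^n$ members.*

Supplying the completion for free saves at most $n$ formulas, since the completion follows from the program and the loop formulas of the singletons.

### 2.3 Computing a Complete Family

A family of nearly the size in Theorem 2 can be found without inspecting all $2^n$ interpretations.

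**Theorem 4.** *Given a nondisjunctive program with $n$ atoms and size $S$, a randomized algorithm finds, in time $\gamma^nS^{O(1)}$, a family of $O(n^2\gamma^n)$ elementary loops that is complete with probability at least $1-2^{-n}$.*

**Proof.** At most $2^{h(\alpha)n}=\gamma^n$ sets $X$ have $|X|\ge\alpha n$. For each of them that is a model, compute the least model $X'\subseteq X$ of $\Pi^X$. If $X'\ne X$, record $X\setminus X'$. This set refutes $X$: a rule with $X\models B,F$ and $B\cap(X\setminus X')=\emptyset$ has $B\subseteq X'$, so its head is in $X'$.

Next, record $\lceil2n\gamma^n\rceil$ independent, uniformly random sets. By Theorem 1 and Proposition 1, each of them refutes a given non-stable model $X$ with probability at least $2^{-|X|}$. This exceeds $\gamma^{-n}$ when $|X|<\alpha n$. Hence some non-stable model escapes with probability at most $2^ne^{-2n}\le2^{-n}$.

Finally, split every recorded set by Proposition 2. ∎

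### 2.4 Comparison with Proper Loops

Ji et al. (2014) call a loop $L$ *proper* if no other loop $L'$ satisfies either of the following:

- $L'\subsetneq L$ and $R^-(L')\subseteq R^-(L)$;
- $\emptyset\ne R^-(L')\subsetneq R^-(L)$.

Their formula $\mathit{RLF}(L)$ is $\mathit{LF}(L)$ with the antecedent restricted to the heads of the rules in $R^-(L)$, whenever there are such rules.

**Proposition 3.** *For every $n\ge3$, there is a nondisjunctive program with $n$ atoms such that*

- *(a) it has at least $2^{n-1}$ proper loops;*
- *(b) any collection of formulas $\mathit{LF}(Y)$ and $\mathit{RLF}(Y)$, with $Y\ne\emptyset$, that excludes all non-stable models has at least $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ members;*
- *(c) a single elementary loop forms a complete family.*

**Proof.** Let $|V|=n-1$ and $w\notin V$, and let $\mathcal X$ consist of the subsets of $V$ of size $\lfloor(n-1)/2\rfloor$. Let $G_X$ list $\mathit{not}\ b$ for all $b\in V\setminus X$. Take the rules
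$$a\leftarrow\mathit{not}\ w\quad(a\in V),\qquad\quad a\leftarrow w,G_X\quad\text{and}\quad w\leftarrow a,G_X\quad(a\in X\in\mathcal X).$$

(a) The loops are the singletons and the sets $T\cup\{w\}$ with $T\subseteq V$. The set $R^-(T\cup\{w\})$ consists of the rules of the first kind with $a\in T$ and those of the third kind with $a\notin T$. These sets of rules are pairwise incomparable. None of them includes $R^-(\{a\})$ for $a\in V$, since that set contains a rule of the second kind. So every $T\cup\{w\}$ is proper.

(b) For $X\in\mathcal X$, the rules whose bodies hold in $X\cup\{w\}$ are exactly those with $G_X$. Thus $X\cup\{w\}$ is a model, and it is its own only nonempty unfounded subset. Suppose that it violates $\mathit{LF}(Y)$ or $\mathit{RLF}(Y)$. Then it violates $\mathit{DLF}(Y)$, so $Y\supseteq X\cup\{w\}$ by Proposition 1. Both antecedents contain all of $Y\cap V$, so $Y\cap V\subseteq X$. Hence $Y=X\cup\{w\}$.

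(c) The set $V\cup\{w\}$ is an elementary loop, by the rules of the second and third kinds. Its external support formula is equivalent to $\neg w$, so it refutes every model containing $w$. The only other model is $V$, which is stable. ∎

When every loop has an external rule, the small family can even be chosen among the proper loops.

**Proposition 4.** *Let $\Pi$ be a nondisjunctive program with $n$ atoms such that $R^-(L)\ne\emptyset$ for every loop $L$. Then $\Pi$ has a complete family of $O(nM(n))$ proper loops.*

**Proof.** By Theorem 2, it suffices to show that some family of at most $|Y|$ proper loops refutes all models refuted by a given set $Y$. We use induction on $|Y|$. The empty set refutes nothing.

For $Y\neq\emptyset$, a sink component of the subgraph induced by $Y$ is a loop $L$ with $R^-(L)\subseteq R^-(Y)$. Among all loops with this inclusion, choose $L$ with $R^-(L)$ minimal and, subject to that, with $L$ minimal. Then $L$ is proper. It meets $Y$, because the head of any rule in $R^-(L)$ belongs to both sets.

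Let $Y$ refute $X$. Then $X\not\models\mathit{ES}(L)$, so $L$ refutes $X$ if $X\cap L\ne\emptyset$. Otherwise $Y\setminus L$ refutes $X$ by Proposition 1. Apply the induction hypothesis to $Y\setminus L$. ∎

## 3 Disjunctive Programs

We now generalize Propositions 1 and 2 and Theorem 2, marking the generalizations with a superscript d. We then prove Theorem 3 and show that elementary loops alone do not give the bound for disjunctive programs.

### 3.1 Background

A *disjunctive rule* has the form $A\leftarrow B,F$, where the set $A$ is read as a disjunction and $F$ may also contain expressions $\mathit{not}\ \mathit{not}\ b$. Reducts, stable models and loops are defined as before, with edges from $A$ to $B$.

The formula $\mathit{ES}(Y)$ is now the disjunction of
$$B\land F\land\bigwedge_{a\in A\setminus Y}\neg a$$
over the rules with $A\cap Y\ne\emptyset$ and $B\cap Y=\emptyset$. Unfounded sets, loop formulas and complete families are defined from it as before.

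A subset $Z$ of $Y$ is *outbound* in $Y$ if some rule satisfies
$$A\cap Z\ne\emptyset,\qquad A\cap(Y\setminus Z)=\emptyset,\qquad B\cap Z=\emptyset,\qquad B\cap(Y\setminus Z)\ne\emptyset.$$
This extends the definition of an elementary loop. Gebser, Lee and Lierler (2011, Section 3) prove all of Theorem 1 for disjunctive programs.

A program is *HCF* if $|A\cap Y|\le1$ for every head $A$ and every loop $Y$. It is *HEF* if this holds for every head and every elementary loop. Nondisjunctive programs are HCF, and HCF programs are HEF.

### 3.2 Splitting a Set into Loops

**Proposition$^{\rm d}$ 1.** *For any disjunctive program and any model $X$ of it, $Y$ refutes $X$ iff $X\cap Y$ is nonempty and unfounded w.r.t. $X$.*

**Proof.** Since $X$ is a model, a rule with $X\models B,F$ has $B\subseteq X$ and $A\cap X\ne\emptyset$. Therefore $X\models\mathit{ES}(Y)$ iff some rule satisfies
$$X\models B,F,\qquad A\cap X\subseteq Y,\qquad B\cap Y=\emptyset.\tag{1}$$
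This condition is unchanged when $Y$ is replaced with $X\cap Y$. The antecedent of $\mathit{DLF}(Y)$ holds iff $X\cap Y\neq\emptyset$. ∎

The next result is a counterpart, for disjunctive loop formulas, of Proposition 4 of Gebser, Lee and Lierler. Its proof compares sets of external rules, as Ji et al. do.

**Proposition$^{\rm d}$ 2.** *For any disjunctive program, any set $Y$ can be partitioned in polynomial time into loops so that*

- *every model refuted by $Y$ is refuted by one of the parts, and*
- *every part that meets each head in at most one atom is elementary.*

**Proof.** The case $Y=\emptyset$ is trivial. Call $Z\subseteq Y$ *closed* if every rule with $A\cap Z\ne\emptyset$ and $B\cap Z=\emptyset$ has $B\cap Y=\emptyset$. The set $Y$ is closed. Let $Z$ be a minimal nonempty closed set.

A nonempty proper subset $Z'$ of $Z$ is not closed, so some rule has
$$A\cap Z'\ne\emptyset,\qquad B\cap Z'=\emptyset,\qquad B\cap Y\ne\emptyset.$$
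Since $Z$ is closed, $B$ meets $Z$, and hence $Z\setminus Z'$. Thus an edge leads from every such $Z'$ to $Z\setminus Z'$, and $Z$ is a loop. If $|A\cap Z|\le1$, the same rule makes $Z'$ outbound in $Z$. This gives the second claim for $Z$.

Let $Y$ refute $X$. A rule satisfying (1) for $Z$ would satisfy it for $Y$, because $Z$ is closed. So $Z$ refutes $X$ if $X\cap Z\ne\emptyset$. Otherwise $Y\setminus Z$ refutes $X$, by Proposition$^{\rm d}$ 1. We take $Z$ as a part and partition $Y\setminus Z$ recursively.

It remains to find $Z$ efficiently. The greatest closed subset of a set $W\subseteq Y$ is obtained by repeatedly deleting from $W$ the head atoms of rules with $B\cap W=\emptyset$ and $B\cap Y\ne\emptyset$. Start with $Z=Y$. While some $Z\setminus\{a\}$ with $a\in Z$ has a nonempty greatest closed subset, replace $Z$ with that subset. ∎

### 3.3 Complete Families for Disjunctive Programs

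For each non-stable model $X$, fix a minimal nonempty unfounded subset $U_X$. By Theorem 1, it exists and is an elementary loop. We say that $Y$ *matches* $X$ if $X\cap Y=U_X$.

**Proposition 5.** *Let $\Pi$ be a disjunctive program with $n$ atoms. Let $\mathbf Y$ be a random set of atoms, with any distribution, and let $p_X$ be the probability that it matches $X$. For every positive integer $N$, there is a complete family of at most*
$$2^{h(1/5)n}+4N+\sum_Xe^{-Np_X}\tag{2}$$
*loops, where $X$ ranges over the non-stable models. These loops can be taken to be elementary if $\Pi$ is HCF, or if $\mathbf Y$ always meets each head in at most one atom.*

**Proof.** Draw $N$ independent samples of $\mathbf Y$. The expected number of non-stable models matched by no sample is at most the sum in (2). Fix an outcome that does not exceed this sum, and partition each sample by Proposition$^{\rm d}$ 2. Form a family from

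1. the sets $U_X$ with at most $n/5$ atoms;
2. the parts with more than $n/5$ atoms;
3. the sets $U_X$ of the unmatched models.

There are at most $2^{h(1/5)n}$ sets of the first kind, and each sample contributes at most four of the second kind. This gives (2).

For completeness, it remains to consider a model $X$ with $|U_X|>n/5$ that is matched by a sample $Y$. Then $Y$ refutes $X$, and so does some part $Z$ of $Y$. The set $X\cap Z$ is a nonempty unfounded subset of $X\cap Y=U_X$. By minimality it equals $U_X$. Hence $|Z|>n/5$, and $Z$ is in the family.

The last assertion follows from the second claim of Proposition$^{\rm d}$ 2. ∎

Let $k(n)$ be the largest integer $k$ with $2^k\le\binom nk$. The quotient $\binom nj/2^j$ decreases for $j\ge n/3$. For $|j-\alpha n|\le\log n$, Stirling's formula gives
$$\log\Bigl(\tbinom nj/2^j\Bigr)=-(j-\alpha n)\log\frac{2\alpha}{1-\alpha}-\frac12\log n+O(1).$$
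Consequently,
$$k(n)=\alpha n-\theta\log n+O(1),\qquad 2^{k(n)}=\Theta(M(n)).\tag{3}$$

**Theorem$^{\rm d}$ 2.** *Any disjunctive program with $n$ atoms has a complete family of $O(M(n))$ loops. If the program is HCF, the loops can be taken to be elementary.*

**Proof.** Let $k=k(n)$. We may assume that $n$ is large, so that $2n/3\le k$ and $k+1\le4n/5$. Apply Proposition 5 with $N=2^k$ and $\mathbf Y$ uniform, so that $p_X=2^{-|X|}$.

By the choice of $k$, we have $\binom n{k+1}<2^{k+1}$. Also, $\binom n{j+1}\le\frac12\binom nj$ for $j\ge2n/3$, and $\binom n{j-1}\le4\binom nj$ for $j\le4n/5$. Therefore
$$\sum_Xe^{-Np_X}\le\sum_{j>k}\binom nj+\sum_{i=0}^k\binom n{k-i}e^{-2^i}\le2^{k+1}\Bigl(2+\sum_{i\ge0}4^{i+1}e^{-2^i}\Bigr)=O(2^k).$$
Since $h(1/5)<0.722<\alpha$, the bound (2) is $O(M(n))$ by (3). ∎

### 3.4 Lower Bounds

All remaining lower bounds use one construction. A *pattern* on a set $V$ consists of

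- a nonempty family $\mathcal X$ of subsets of $V$, all of the same size;
- a subset $U_X$ of each $X\in\mathcal X$;
- for each $a\in U_X$, a set $A_{X,a}\subseteq V$ with $A_{X,a}\cap X=\{a\}$.

Again, $Y$ *matches* $X$ if $X\cap Y=U_X$. Let $w\notin V$, and let $G_X$ list $\mathit{not}\ b$ for all $b\in V\setminus X$. The program of the pattern has, for each $X\in\mathcal X$, the rules
$$\begin{array}{ll}a\leftarrow G_X&(a\in X\setminus U_X),\\ A_{X,a}\leftarrow w,G_X&(a\in U_X),\\ w\leftarrow a,G_X&(a\in U_X).\end{array}\tag{4}$$

Let $\Pi_t$ be the union of $t$ copies of this program that share only the atom $w$. Where necessary, we add rules $b\leftarrow b$ to make an atom occur or to pad the number of atoms. Such a rule is always satisfied, and it never provides external support or makes a set outbound.

**Proposition 6.** *Let $\mathcal Y$ be a class of subsets of $V$, each matching at most $D$ members of $\mathcal X$. Let $\mathcal L$ be a complete family for $\Pi_t$ whose members meet each copy of $V$ in a copy of a member of $\mathcal Y$. Then $|\mathcal L|\ge(|\mathcal X|/D)^t$.*

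**Proof.** Choose $X_i$ in the $i$th copy of $\mathcal X$, and let $X=X_1\cup\dots\cup X_t\cup\{w\}$. Since the members of $\mathcal X$ have equal size, the rules (4) whose bodies hold in $X$ are exactly those belonging to $X_1,\dots,X_t$. Thus $X$ is a model.

By (1), a subset of $X$ is unfounded iff it meets three conditions, one for each kind of rule:

- it avoids every $X_i\setminus U_{X_i}$;
- if it meets some $U_{X_i}$, it contains $w$;
- if it contains $w$, it includes every $U_{X_i}$.

So the only nonempty unfounded subset is $\{w\}\cup\bigcup_iU_{X_i}$. Hence $X$ is not stable, and a set refuting $X$ matches every $X_i$. There are $|\mathcal X|^t$ such models, and a member of $\mathcal L$ refutes at most $D^t$ of them. ∎

We use $t=1$ for the sharpest bounds. For programs of linear size we take many copies of a fixed program, as Lonc and Truszczyński (2006) do. Suppose that patterns with $|V|=m$ achieve $|\mathcal X|/D\ge\rho^m/m^{O(1)}$, and let $1<\beta<\rho$. Fix $m$ with $|\mathcal X|/D>\beta^m$, take $t=\lfloor(n-1)/m\rfloor$, and pad to $n$ atoms. The program has size $O(n)$, and the bound exceeds $\beta^n$ for large $n$. We call this step *amplification*.

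**Proof of Theorem 3.** Let $|V|=m$ be large, and put $k=k(m)$ and $d=m-k$. Take a complete binary tree with $2^k$ leaves. From the root down, label each inner node with an atom of $V$ drawn uniformly from those not used at its ancestors, with fresh randomness at each node.

For a leaf $\lambda$, let $X_\lambda$ be the set of the $k$ labels on its path. Let $U_\lambda$ consist of the labels at which the path turns right. For distinct leaves $\lambda,\lambda'$, the label at which their paths separate lies in $X_\lambda\cap X_{\lambda'}$ and in exactly one of $U_\lambda,U_{\lambda'}$. So no set $Y$ satisfies both $X_\lambda\cap Y=U_\lambda$ and $X_{\lambda'}\cap Y=U_{\lambda'}$.

We show that many of the sets $X_\lambda$ are distinct. Fix $\lambda$ and $0\le i<k$. There are $2^i$ other leaves $\lambda'$ whose paths share exactly $k-i$ inner nodes with that of $\lambda$. Given the shared labels, the remaining labels on the two paths form independent uniform $i$-subsets of a set of $d+i$ atoms. Let $c_\lambda$ count the leaves $\lambda'$ with $X_{\lambda'}=X_\lambda$. Then
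$$\mathbb E\,c_\lambda=1+\sum_{i=0}^{k-1}\tau_i,\qquad\text{where }\tau_i=2^i\Big/\binom{d+i}i.$$

We have $\tau_0=1$ and $\tau_k\le1$. The ratio $\tau_{i+1}/\tau_i=2(i+1)/(d+i+1)$ increases with $i$. It is at most $1/2$ when $i+1\le d/3$, and at least $3/2$ when $i+1\ge3d$. Hence
$$\tau_i\le2^{-i}\quad(i\le d/3),\qquad\qquad\tau_i\le(2/3)^{k-i}\quad(3d\le i\le k).$$
Because the ratio increases, each term in between is at most $\max(\tau_{\lfloor d/3\rfloor},\tau_{3d})$. This is exponentially small in $m$, since $k/d\to\alpha/(1-\alpha)>3$.

Thus $\mathbb E\,c_\lambda\le6+o(1)\le7$. The number of distinct sets $X_\lambda$ is $\sum_\lambda1/c_\lambda$, and by Jensen's inequality its expectation is at least $2^k/7$.

Fix a labelling with at least $2^k/7$ distinct sets, keep one leaf for each, and put $A_{X,a}=\{a\}$. The program of this pattern is nondisjunctive. Proposition 6 applies with $D=1$ and all subsets of $V$ as $\mathcal Y$. Taking $m=n-1$ and $t=1$ gives the first claim by (3). Amplification gives the second. ∎

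For arbitrary disjunctive programs, the loops in Theorem$^{\rm d}$ 2 cannot be required to be elementary.

**Theorem 5.** *For every $n\ge3$, there is a disjunctive program with $n$ atoms for which one loop forms a complete family, while every complete family of elementary loops has at least $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ members. For each fixed $\beta\in(1,2)$ and all large $n$, some disjunctive program with $n$ atoms and size $O(n)$ requires at least $\beta^n$ elementary loops.*

**Proof.** Let $|V|=m\ge2$ and $j=\lfloor m/2\rfloor$. Let $\mathcal X$ consist of all $j$-subsets of $V$, and put $U_X=X$ and $A_{X,a}=\{a\}\cup(V\setminus X)$.

In $\Pi_1$, the set of all atoms is a loop, and no rule has $B=\emptyset$. So this loop refutes every nonempty model. The empty model is stable.

Now let $Y$ be an elementary loop of $\Pi_t$ with at least two atoms, and let $a\in Y$ lie in a copy of $V$. Since $\{a\}$ is outbound in $Y$, some rule of the second kind in (4) has $A\cap Y=\{a\}$. Its head has $m-j+1$ atoms, so $Y$ has at most $j$ atoms in that copy. The same bound holds trivially for singletons.

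A set of at most $j$ atoms matches at most one member of $\mathcal X$. Apply Proposition 6 with $D=1$, first with $m=n-1$ and $t=1$, and then with amplification. ∎

## 4 Head-Elementary-Loop-Free Programs

HEF programs share many properties of HCF programs, but not the number of elementary loops they need. This section shows that the optimal base for them lies strictly between $\gamma$ and $2$.

Let $s$ be the positive solution of
$$1+3^{1+s}=(1+2^s)^2.$$
Equivalently, $3-2(2/3)^s-(4/3)^s=0$. The left side of this equation is strictly concave, vanishes at $0$, is positive at $3$ and is negative at $3.1$. So $s$ is unique, and $3<s<3.1$. Put
$$c=1+2^s,\qquad\eta=c^{1/(1+s)}\approx1.7344.$$

The *head graph* of a program joins two distinct atoms if they occur in a common head. The program is HEF iff all its elementary loops are independent in this graph. We therefore look for a good distribution on independent sets.

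**Proposition 7.** *Every graph $H$ with $n$ vertices has a random independent set $\mathbf Y$ such that the numbers*
$$q(X)=\min\{\Pr[X\cap\mathbf Y=U]: U\subseteq X,\ U\text{ independent}\}$$
*are positive and satisfy $\sum_Xq(X)^{-s}\le c^n$. The sum ranges over all sets of vertices.*

**Proof.** We use induction on $n$.

*Case 1: All degrees are at most one.* Treat the components independently, so that the sum is a product over the components. Include an isolated vertex with probability $1/2$. Its factor is $1+2^s=c$. On an edge $\{u,v\}$, choose uniformly among $\emptyset$, $\{u\}$ and $\{v\}$. Each of the three nonempty subsets of the edge has $q=1/3$, so its factor is $1+3^{1+s}=c^2$.

*Case 2: Some vertex $v$ has degree $d\ge2$.* Let $W$ consist of $v$ and its neighbours. The induction hypothesis gives $\mathbf Y_0,q_0$ for $H-v$ and $\mathbf Y_1,q_1$ for $H-W$. Let $\mathbf Y$ be $\mathbf Y_0$ with probability $7/10$, and $\mathbf Y_1\cup\{v\}$ otherwise.

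Let $U\subseteq X$ be independent. If $v\notin U$, then $\Pr[X\cap\mathbf Y=U]\ge\frac7{10}q_0(X\setminus\{v\})$. If $v\in U$, then $v\in X$ and $U\cap W=\{v\}$, so the probability is at least $\frac3{10}q_1(X\setminus W)$. Therefore
$$\begin{aligned}\sum_Xq(X)^{-s}&\le\Bigl(\frac{10}7\Bigr)^s\sum_Xq_0(X\setminus\{v\})^{-s}+\Bigl(\frac{10}3\Bigr)^s\sum_{X\ni v}q_1(X\setminus W)^{-s}\\&\le\Bigl(\frac{10}7\Bigr)^s2c^{n-1}+\Bigl(\frac{10}3\Bigr)^s2^dc^{n-d-1}.\end{aligned}$$
From $3<s<3.1$ we get $c>9$, $(10/7)^s<3.1$ and $(10/3)^s<42$. Since $d\ge2$, the last expression is at most $(6.2/9+168/729)\,c^n<c^n$. ∎

**Theorem$^{\rm hef}$ 2.** *Any HEF program with $n$ atoms has a complete family of $O(\eta^n)$ elementary loops.*

**Proof.** Apply Proposition 7 to the head graph. The set $\mathbf Y$ always meets each head in at most one atom. Each set $U_X$ of Section 3.3 is an elementary loop and hence independent, so $p_X\ge q(X)$.

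Use Proposition 5 with $N=\lceil\eta^n\rceil$. Since $z^se^{-z}$ is bounded for $z>0$,
$$\sum_Xe^{-Np_X}=O\Bigl(N^{-s}\sum_Xq(X)^{-s}\Bigr)=O(\eta^{-sn}c^n)=O(\eta^n).$$
The other two terms of (2) are also $O(\eta^n)$. ∎

Proposition 7 holds with equality for the distribution in Case 1. A suitable mixture of disjoint edges and isolated vertices gives the matching lower bound.

**Theorem$^{\rm hef}$ 3.** *For all large $n$, there is an HEF program with $n$ atoms for which every complete family of elementary loops has at least $\eta^n/n^{O(1)}$ members. For each fixed $\beta\in(1,\eta)$ and all large $n$, some HEF program with $n$ atoms and size $O(n)$ requires at least $\beta^n$ elementary loops.*

**Proof.** *Parameters.* Put $x=1/c^2$ and $y=2^s/c$. Then $1-x=3^{1+s}/c^2$ and $1-y=1/c$, which gives
$$h(x)+(1+s)(1-x)\log3=2\log c,\qquad\bigl(h(y)-y\bigr)+(1+s)y=\log c.\tag{5}$$
We have $h(x)>0$, and $h(y)-y<0$ because $y>8/9>\alpha$. So for every large $m$ there are nonnegative integers $\nu,\ell$ with
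$$2\nu+\ell=m,\qquad\nu h(x)+\ell\bigl(h(y)-y\bigr)=O(1).\tag{6}$$
Put
$$f=\lfloor x\nu\rfloor,\qquad j=\lfloor y\ell\rfloor,\qquad\mu=\binom\nu f\binom\ell j2^{-j},\qquad K=3^{\nu-f}2^j.$$
By (6) and Stirling's formula, $|\log\mu|=O(\log m)$. Multiply the equations (5) by $\nu$ and $\ell$, respectively, and add them. Using (6), we obtain $(1+s)\log K=m\log c+O(1)$. Thus $K=\Theta(\eta^m)$.

*The pattern.* Let $V$ consist of $\nu$ disjoint pairs and a set $I$ of $\ell$ further atoms. Let $\mathcal X_0$ consist of the subsets of $V$ that miss exactly $f$ pairs and contain exactly $j$ atoms of $I$. Then $|\mathcal X_0|=\mu K$. For $X\in\mathcal X_0$, define $U_X$ as follows:

- on a pair $P$, let $U_X\cap P=X\cap P$ if $|X\cap P|=1$, and $U_X\cap P=\emptyset$ otherwise;
- let $U_X\cap I$ be a uniformly random subset of $X\cap I$, chosen independently for each $X$.

Let $\mathcal Y$ be the class of subsets of $V$ that include no pair, and fix $Y\in\mathcal Y$. Suppose that $X$ meets a pair $P$ and that $X\cap Y\cap P=U_X\cap P$. This forces $X\cap P=P$ if $Y\cap P=\emptyset$, and $X\cap P=Y\cap P$ otherwise.

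Hence exactly $\binom\nu f\binom\ell j$ members of $\mathcal X_0$ satisfy the matching condition on all pairs. Each of them is matched by $Y$ independently with probability $2^{-j}$, so the expected number of matches is $\mu$. For $D=\lceil6\mu\rceil+m+1$, the probability of at least $D$ matches is at most
$$\mu^D/D!\le(e\mu/D)^D\le2^{-D}<2^{-m}.$$
We can therefore fix the sets $U_X$ so that every $Y\in\mathcal Y$ matches fewer than $D$ members of $\mathcal X_0$.

Let $\mathcal X$ consist of the members of $\mathcal X_0$ of a most frequent size. Then
$$\frac{|\mathcal X|}D\ge\frac{\mu K}{(m+1)D}\ge\frac{\eta^m}{m^{O(1)}}.$$
For $a\in U_X$, let $A_{X,a}$ be the pair containing $a$, or $\{a\}$ if $a\in I$. The definition of $U_X$ ensures that $A_{X,a}\cap X=\{a\}$, so this is a pattern.

*The HEF property.* Suppose that an elementary loop $Y$ of $\Pi_t$ includes a copy $\{u,v\}$ of a pair. Every rule (4) with $u\in A$ and $B\ne\emptyset$ also has $v\in A$. So $\{u\}$ is not outbound in $Y$, a contradiction.

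The only heads with more than one atom are copies of pairs, so $\Pi_t$ is HEF. The same observation shows that every elementary loop meets each copy of $V$ in a copy of a member of $\mathcal Y$. Proposition 6 with $m=n-1$ and $t=1$ gives the first claim, and amplification gives the second. ∎

## 5 Conclusion

Earlier refinements of the Lin–Zhao theorem discard a loop by comparing its external rules with those of another loop. We have used a different fact: the disjunctive loop formula of $Y$ sees only the true atoms of $Y$. This lowers the worst-case number of loop formulas from $\Theta(2^n)$ to $\Theta(\gamma^nn^{-\theta})$, and no choice of sets does better. For nondisjunctive and HCF programs, elementary loops achieve this bound. For HEF programs and for arbitrary disjunctive programs, restricting to them raises the base to $\eta$ and to $2$, respectively.

Two limitations remain. Our families depend on the negative bodies of the rules, unlike the families of elementary or proper loops. Also, $n$ counts all atoms, so the bounds give no gain for a program whose loops are confined to a small part of it. Whether enlarging an unfounded set by false atoms helps answer set solvers in practice is an open question.
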